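# Two Binary Sensors on a Two-State Markov Chain Can Require Infinitely Many Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-state Markov chain is observed at each step through one of two binary sensors, chosen to minimise the long-run expected entropy of the information state. Moran and Suvorova conjectured that a threshold policy is always optimal. We construct models in which no policy with finitely many thresholds is optimal. Such models also exist for discounted entropy, for every discount factor. They differ from the special case studied by Zhao only by a small false alarm probability on one sensor; we do not settle that special case. For each $N$, we also obtain an open set of models, with all probabilities positive, in which $N$ thresholds are not enough. In contrast, we prove that the greedy policy for two states and two binary sensors is always a threshold policy.

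## 1 Introduction

When several sensors watch a Markov chain but only one can be read at a time, a rule is needed to choose between them. The natural input to this rule is the information state, the posterior distribution of the current state. Zhao [15] studied the rule which minimises the limiting expected entropy of this distribution.

With two states and two sensors, the information state is a number, and the rule is a partition of $[0,1]$ into two sets. Zhao records an unpublished conjecture of Moran and Suvorova that the optimal rule is always given by a single threshold. He supports it numerically when each sensor errs in only one direction.

We show that the conjecture is false, and that it cannot be repaired by allowing any finite number of thresholds. All our results concern two states, two sensors and two outputs per sensor.

- There are models with a positive transition matrix in which every policy with finitely many thresholds is strictly suboptimal, from every initial information state. This holds for long-run entropy, and for discounted entropy with any prescribed discount factor (Theorem 3.8).
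- For each $N$, the models in which every policy with at most $N$ thresholds is suboptimal contain a nonempty open set (Theorem 3.8).
- In the models of the first item, no finite lookahead is optimal. Nor is any policy given by a finite formula in arithmetic operations, exponentials, logarithms and comparisons (Corollary 3.9).
- The greedy policy is always a threshold policy, as Zhao conjectured for his special case (Proposition 3.10).
- For a positive transition matrix with nonnegative autocorrelation, $N$ thresholds suffice to come within $O(N^{-2})$ of the optimum (Proposition 3.11).

### 1.1 Motivation

A threshold theorem would reduce the search for an optimal policy to a search over one number. Failing that, one would hope for a bound on the number of thresholds in terms of the size of the model. Our examples show that there is no such bound even at the smallest size for which there is a choice to make.

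The mechanism is as follows. The optimal cost has a corner wherever the preferred sensor changes transversally. This corner is inherited by the information states which can reach that threshold. We find models in which a new interval of the policy is about to appear, and vary the parameters so that an inherited corner cuts this interval in two. One half can be made permanent while the other is again about to appear. We repeat this indefinitely. The main difficulty is to show that a corner can always be moved across the new interval, although the relevant parameters are determined by the unknown optimal cost.

### 1.2 Past Work

Evans and Krishnamurthy [3] and Krishnamurthy [5] treated the scheduling of hidden Markov sensors by dynamic programming. Krishnamurthy and Djonin [6] gave sufficient conditions for threshold policies to be optimal. Rezaeian [11] formulated the minimisation of long-run entropy as an average cost decision problem.

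The closest work is Zhao's thesis [15]. For two sensors with one-sided errors, it proves threshold optimality in the symmetric, positively autocorrelated case and conjectures it for all parameters. We use its parametrisation and its idea of regeneration at a perfect observation.

Threshold theorems hold in neighbouring problems. Ross's conjecture on searching for a target moving between two sites was proved in part by MacPhee and Jordan [8] and completed by Li [7]. Dance and Silander [2] proved threshold optimality for observing a scalar Gaussian time series.

In the other direction, Ross [12] showed that a two-state inspection problem with three actions can have four policy regions. It is also classical that the optimal cost of a partially observed problem can have infinitely many linear pieces; see Sondik [13]. That can happen under a single threshold, and does not bear on the number of policy regions. We know of no earlier sensor scheduling model with two states in which infinitely many regions are necessary.

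Three general ideas in the proof come from elsewhere. The use of concavity to solve an average cost equation goes back to Platzman [10]. Keeping a tangency alive through nested perturbations follows the pattern of Newhouse's construction of infinitely many sinks [9]. The overlapping contractions in Lemma 3.3 are the covering mechanism behind the blenders of Bonatti and Díaz [1]. No theorem from these three papers is needed.

## 2 Analytic Results

### 2.1 Definitions

**Definition 2.1.** A **model** consists of a Markov chain $(X_t)$ on $\{0,1\}$ with transition matrix
$$T=\begin{bmatrix}a&1-a\\1-b&b\end{bmatrix},$$
and two stochastic $2\times2$ matrices $M^{(0)},M^{(1)}$. In state $j$, sensor $i$ gives output $y\in\{0,1\}$ with probability $M^{(i)}_{jy}$, independently of the past. The space of models is thus $[0,1]^6$. We write $\gamma=1-b$ and $\rho=a+b-1$.

**Definition 2.2.** The **information state** $Z_t$ is the conditional probability of $X_t=0$ given the history up to time $t$. If $Z_t=z$, the **prediction** for the next step is $x=\tau(z)=\gamma+\rho z$. Sensor $i$ then gives output $y$ with probability $\alpha_{i,y}(x)$, and the information state becomes $r_{i,y}(x)$, where
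$$\alpha_{i,y}(x)=xM^{(i)}_{0y}+(1-x)M^{(i)}_{1y},\qquad r_{i,y}(x)=\frac{xM^{(i)}_{0y}}{\alpha_{i,y}(x)}.$$
For $F\in C[0,1]$, put
$$Q_iF(x)=\sum_y\alpha_{i,y}(x)\,F(r_{i,y}(x)),$$
omitting terms with $\alpha_{i,y}(x)=0$. The operator $Q_i$ fixes affine functions. If $F$ is concave, then so is each summand, and $Q_iF\le F$.

**Definition 2.3.** A **policy** is a Borel function $g:[0,1]\to\{0,1\}$. It uses sensor $g(Z_t)$ at time $t+1$. It has **at most $N$ thresholds** if there is a set of at most $N$ points such that $g$ is constant on each component of the complement.

**Definition 2.4.** Let $H(z)=-z\log z-(1-z)\log(1-z)$. The **cost** of $g$ from $Z_0=z$ is
$$\mathcal H_\beta(g,z)=\sum_{t\ge0}\beta^t\,\mathbb E H(Z_t)\quad(0<\beta<1),\qquad 
\mathcal H_1(g,z)=\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E H(Z_t).$$
Thus $\mathcal H_1$ is the limiting expected entropy whenever that limit exists. We write $\mathcal H^*_\beta(z)$ for the infimum over all rules for choosing sensors, including randomised and history-dependent ones.

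From now on, $\beta\in(0,1]$ is fixed.

### 2.2 The Optimality Equation

A **solution** for a model is a function $F\in C[0,1]$ with $F(0)=0$ such that, for some constant $h$,
$$h+F(z)=H(z)+\beta\min_iQ_iF(\tau(z)).\tag{2.1}$$
Given a solution, we abbreviate $Q_i=Q_iF$, $V=\min(Q_0,Q_1)$ and $\Delta=Q_1-Q_0$.

**Lemma 2.5.** *Let $\rho_0<1$. There is a compact set $\mathcal K\subset C[0,1]$ of concave functions which contains a solution for every model with $0\le\rho\le\rho_0$. If a sequence of models converges, then any uniform limit of their solutions is a solution for the limiting model, and the functions $Q_i$ converge uniformly.*

*Proof.* Put $\chi(z)=\sqrt{z(1-z)}$. The inequality $\log(1/z)\le(1-z)/\sqrt z$ gives $H\le2\chi$. Let $C=2/(1-\sqrt{\rho_0})$, and let $\mathcal K_0$ be the compact convex set of concave functions $f$ with $0\le f\le C\chi$.

For $f\in\mathcal K_0$, the function $v=\min_iQ_if$ also lies in $\mathcal K_0$. Consider the nonnegative concave function
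$$\Gamma(z)=v(\tau(z))-zv(a)-(1-z)v(\gamma).$$
Let $x=\tau(z)$. If $x\in\{0,1\}$, then $\Gamma(z)=0$. Otherwise, concavity gives $v(a)\ge v(x)(1-a)/(1-x)$ and $v(\gamma)\ge v(x)\gamma/x$. Hence $\Gamma(z)\le k\,v(x)$, where
$$k=1-\frac{z(1-a)}{1-x}-\frac{(1-z)\gamma}{x}=\rho\,\frac{\chi(z)^2}{\chi(x)^2}\in[0,1].$$
It follows that $\Gamma(z)\le C\chi(x)\sqrt k=C\sqrt\rho\,\chi(z)$. So $f\mapsto H+\beta\Gamma$ maps $\mathcal K_0$ continuously into itself, and has a fixed point $f$ by Schauder's theorem. Then
$$F(z)=f(z)+\frac{\beta(v(a)-v(\gamma))}{1-\beta\rho}\,z$$
solves (2.1). The coefficient of $z$ is bounded by $C/(1-\rho_0)$, which gives $\mathcal K$.

The last assertion follows from the uniform continuity of $(m_0,m_1)\mapsto(m_0+m_1)F\big(m_0/(m_0+m_1)\big)$ on $[0,1]^2$. ∎

Define the **loss** $L_t=Q_i(\tau(Z_t))-V(\tau(Z_t))\ge0$, where $i$ is the sensor used at time $t+1$.

**Lemma 2.6.** *Let $F$ be a solution. The policy $g_*$ which uses sensor 1 exactly when $\Delta(\tau(z))<0$ is optimal. The optimal cost is $F(z)+h/(1-\beta)$ if $\beta<1$, and $h$ if $\beta=1$. For any policy $g$,*
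$$\mathcal H_\beta(g,z)-\mathcal H^*_\beta(z)=
\begin{cases}\sum_t\beta^{t+1}\,\mathbb EL_t,&\beta<1,\\[2pt] \liminf_n\frac1n\sum_{t<n}\mathbb EL_t,&\beta=1.\end{cases}$$

*Proof.* Under any rule, (2.1) gives
$$\mathbb EH(Z_t)=h+\mathbb EF(Z_t)-\beta\,\mathbb EF(Z_{t+1})+\beta\,\mathbb EL_t.$$
Multiply by $\beta^t$ and sum, using the boundedness of $F$. Under $g_*$ every loss is zero. ∎

### 2.3 Special Case

Fix $a\in(0,1)$, and take $\mathcal K$ from Lemma 2.5 with some $\rho_0\in(a,1)$. We consider the sensors
$$M^{(0)}=\begin{bmatrix}1&0\\p&1-p\end{bmatrix},\qquad M^{(1)}=\begin{bmatrix}1-q&q\\\delta&1-\delta\end{bmatrix}.\tag{2.2}$$
Zhao's special case is $\delta=0$. Put
$$\Lambda=\log\frac1p,\qquad A=\log\frac{1-q}\delta,\qquad B=\log\frac{1-\delta}q.$$
Any $A,B>0$ determine a sensor, through $q=(1-e^{-A})/(e^B-e^{-A})$ and $\delta=(1-q)e^{-A}$. We use two parameters $\lambda=(c,s)$, with $c\in[1,7]$ and $s\in[0,1]$, and set
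$$B=2\Lambda+s,\qquad A=\Lambda+c\Lambda e^{-B}.$$
Then $0<q\le p^2$, $0<\delta<p$, and $A-\Lambda=(c+o(1))q\Lambda$. Asymptotic notation refers to $\Lambda\to\infty$, and implied constants depend only on $a$ and $\beta$.

We work with the log-odds $\ell=\log\frac{1-z}z$ and $u=\log\frac{1-x}x$, and refer to a prediction by either $x$ or $u$. The map $\tau$ becomes
$$u=\psi(\ell)=\log\frac{be^\ell+1-a}{\gamma e^\ell+a}.$$
For $b$ near 1, this increases from $u_{\min}=\log\frac{1-a}a$ to $u_{\max}=\log\frac b\gamma$. Finally, put
$$D(u)=\Delta(x)/x,\qquad \omega=\beta a,\qquad \nu=\log(1/a).$$
Sensor 0 is strictly better where $D>0$, and sensor 1 where $D<0$.

We first compute $D$ in the limiting case $b=1$. Let
$$\varphi(\ell)=\frac{H(z)}z=\log(1+e^\ell)+\sigma(\ell),\qquad \sigma(\ell)=e^\ell\log(1+e^{-\ell}).$$
Then $\varphi'=\sigma$, the function $\sigma$ increases from 0 to 1 with $0<\sigma'<1$, and $|\varphi(\ell)-\ell_+|\le2$. With $b=1$, define
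$$\Phi_0(\ell)=\sum_{t\ge0}\omega^t\varphi(\ell_t),\qquad \ell_0=\ell,\quad \ell_{t+1}=\psi(\ell_t)-\Lambda.$$
This corresponds to using sensor 0 for ever. Also define
$$S(u)=\Phi_0'(u-\Lambda),\qquad G(d)=\sum_{t\ge0}\omega^t(d-t)_+,\qquad \Pi(d)=G(d+2)-G(d-1),$$
and $\omega_k=1+\omega+\dots+\omega^{k-1}$, with $\omega_0=0$.

**Lemma 2.7.** *Let $b=1$. The solution is unique, and uniformly in $u$ and $\lambda$,*
$$\frac{D(u)}{q\Lambda}=\Pi(u/\Lambda)-cS(u)+o(1).\tag{2.3}$$
*The function $S$ is increasing, and for each fixed integer $k\ge1$ and real $v$,*
$$S(k\Lambda+v)\longrightarrow\omega_{k-1}+\omega^{k-1}\sigma\big(v+(k-1)\nu\big).\tag{2.4}$$

*Proof.* Setting $z=0$ in (2.1) gives $h=0$. For any $\epsilon>0$, the difference of two solutions is bounded in absolute value by $\epsilon+Cz$ for some $C$. Equation (2.1) improves this bound to $\epsilon+Caz$. Iteration proves uniqueness.

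Substituting $F(z)=z\Phi(\ell)$ turns (2.1) into
$$\Phi(\ell)=\varphi(\ell)+\omega\min\big\{\Phi(u-\Lambda),\ (1-q)\Phi(u-A)+q\Phi(u+B)\big\},\qquad u=\psi(\ell).\tag{2.5}$$
Iterate the right side, starting from zero. The iterates increase and are bounded by $\Phi_0$. Since $0<\psi'<1$, each is nondecreasing with Lipschitz constant at most $1/(1-\omega)$. Their limit $\Phi$ solves (2.5), and $z\Phi(\ell)$ extends continuously to $[0,1]$ with value 0 at 0. It is therefore the solution, and
$$D(u)=q\big[\Phi(u+B)-\Phi(u-A)\big]-\big[\Phi(u-\Lambda)-\Phi(u-A)\big].\tag{2.6}$$
In particular, $D=O(q\Lambda)$.

Since $0<\psi''<1$, we have $0<\ell_t'\le1$ and $0\le\ell_t''\le t$. Thus
$$\Phi_0''=\sum_t\omega^t\big(\sigma'(\ell_t)(\ell_t')^2+\sigma(\ell_t)\ell_t''\big)\tag{2.7}$$
is a sum of nonnegative terms and is $O(1)$. In particular, $S$ is increasing.

The difference $\mathcal E=\Phi-\Phi_0$ satisfies
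$$\mathcal E(\ell)=\omega\,\mathcal E(\ell_1)+\omega\min\{0,D(\psi(\ell))\}.\tag{2.8}$$
Since $|\mathcal E|\le\Phi_0$ and $\omega^t\Phi_0(\ell_t)\to0$, iteration gives $\mathcal E=O(q\Lambda)$. Almost everywhere, the derivative of the minimum in (2.5) is the derivative of one of its arguments. Comparing with $\Phi_0(\ell)=\varphi(\ell)+\omega\Phi_0(u-\Lambda)$ and using (2.7), we get
$$\|\mathcal E'\|_\infty\le\omega\|\mathcal E'\|_\infty+O(A-\Lambda)+O(q).$$
Hence $\mathcal E'=O(q\Lambda)$, and the second bracket in (2.6) is $(A-\Lambda)(S(u)+o(1))$.

Next, $\psi(\ell)=\ell_++O(1)$ gives $(\ell_t)_+=(\ell-t\Lambda)_++O(t)$. Therefore $\Phi_0(\ell)=\Lambda G(\ell/\Lambda)+O(1)$, and the first bracket in (2.6) is $\Lambda\Pi(u/\Lambda)+O(1)$. This proves (2.3).

Finally, take $\ell=(k-1)\Lambda+v$. Then $\ell_t\to+\infty$ for $t<k-1$, $\ell_{k-1}\to v+(k-1)\nu$, and $\ell_t\to-\infty$ for $t\ge k$. Also $\ell_t'\to1$ for $t\le k-1$. Dominated convergence in $\Phi_0'=\sum_t\omega^t\sigma(\ell_t)\ell_t'$ gives (2.4). ∎

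The function $\Pi$ is continuous, and is positive and strictly increasing on $[0,\infty)$. There it satisfies $\Pi(d+1)=3+\omega\Pi(d)$. Put
$$c_*=\Pi(1)=3+2\omega+\omega^2.$$
Then $\Pi(k+1)=3\omega_k+\omega^kc_*$, so for $k\ge2$,
$$c_*\omega_k-\Pi(k+1)\ge(2\omega+\omega^2)(1+\omega)-\omega^2c_*=\omega(2-\omega^2-\omega^3)>0.$$
We can therefore choose a large constant $K$, put $K'=K+\nu+1$, and then choose $\epsilon_0\in(0,1)$, so that whenever $|c-c_*|\le\epsilon_0$,
$$\begin{gathered}c\,\sigma(K')<c_*,\qquad c\big(1+\omega\sigma(\nu-K)\big)<\Pi(3/2),\\ c\big(\omega_{k-1}+\omega^{k-1}\sigma(K)\big)>\Pi(k+1)\qquad(2\le k\le29).\end{gathered}\tag{2.9}$$
Our parameter set is $\Omega=[c_*-\epsilon_0,c_*+\epsilon_0]\times[0,1]$. Table 2.1 names four intervals of values of $u$.

| Symbol | Interval | Role |
|---|---|---|
| $E_0$ | $[u_{\min}-1,\ \Lambda+K']$ | sensor 0 is optimal |
| $W$ | $[\Lambda+K',\ 3\Lambda/2]$ | thresholds will accumulate here |
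| $\Theta$ | $[2\Lambda-K,\ 2\Lambda+K]$ | contains one transversal threshold |
| $E_1$ | $[2\Lambda+K,\ 30\Lambda]$ | sensor 1 is optimal |

*Table 2.1: Regions of the predicted log-odds.*

**Proposition 2.8.** *Let $\Lambda$ be sufficiently large, and then let $\gamma\ge0$ be sufficiently small. For every $\lambda\in\Omega$ and every solution in $\mathcal K$:*

1. *$D>0$ on $E_0$ and on $[3\Lambda/2,2\Lambda-K]$, and $D<0$ on $E_1$.*
2. *$\min_WD$ is positive if $c=c_*-\epsilon_0$, and negative if $c=c_*+\epsilon_0$.*
3. *Both one-sided derivatives of $D$ are negative throughout $\Theta$.*

*Proof.* First let $\gamma=0$. We use (2.3), (2.4), (2.9) and the monotonicity of $S$.

For part 1, fix $v$ with $7\sigma(-v)<\Pi(0)$. On the part of $E_0$ below $\Lambda-v$, the right side of (2.3) is at least $\Pi(0)-c\sigma(-v)+o(1)$. On the rest of $E_0$, it is at least $c_*-c\sigma(K')+o(1)$. On $[3\Lambda/2,2\Lambda-K]$, it is at least $\Pi(3/2)-cS(2\Lambda-K)+o(1)$. All three bounds are eventually positive. On $[k\Lambda+K,(k+1)\Lambda+K]$ with $2\le k\le29$, it is at most $\Pi(k+1)-cS(k\Lambda+K)+o(1)$, which is eventually negative.

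For part 2, we have $\Pi(u/\Lambda)\ge c_*$ on $W$. We also have $S\le1+o(1)$ there, by (2.4) with $k=2$ and $v$ arbitrarily negative. This proves the first claim. For the second, evaluate at $u=\Lambda+v$, where $v>K'$ is fixed and $(c_*+\epsilon_0)\sigma(v)>c_*$.

For part 3, suppose $\ell\le\Lambda+K+\frac12$. Then every $\psi(\ell_t)$ lies in $E_0$, so $\Phi(\ell)=\Phi_0(\ell)$ by (2.8) and part 1. Thus $Q_0=x\Phi(u-\Lambda)$ is differentiable on $\Theta$, and (2.6) gives
$$D'(u\pm)=-(A-\Lambda)\Phi_0''(\xi)+O(q)$$
for some $\xi=\Lambda+O(1)$. At $\xi$ we have $\ell_1=O(1)$ and $\ell_1'\to1$, so the term $t=1$ of (2.7) is bounded below by a positive constant. Since $(A-\Lambda)/q\to\infty$, both derivatives are negative.

Now fix $\Lambda$, and suppose that an assertion fails along a sequence $\gamma_n\to0$. By Lemma 2.5 we may assume that the parameters, the solutions and the points of failure converge, and that the limiting solution is the one just studied. Uniform convergence of the $Q_i$ rules out a failure of part 1 or part 2.

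For part 3, recall a standard property of concave functions. If $f_n\to f$ and $x_n\to x\in(0,1)$, then all limit points of $f_n'(x_n\pm)$ lie between the one-sided derivatives of $f$ at $x$. Apply this to $Q_0$ and $Q_1$. The limiting $Q_0$ is differentiable, so all limit points of the derivatives of $D$ lie between two negative numbers. This rules out a failure of part 3. ∎

## 3 Optimal Policies

### 3.1 Corners

Until the end of Section 3.3, we take $\Lambda$ large and $0<\gamma\le e^{-70\Lambda}$ small enough for Proposition 2.8. We have
$$1-\psi'(\ell)=\frac{1-a}{be^\ell+1-a}+\frac{\gamma e^\ell}{\gamma e^\ell+a}.$$
So $\psi$ is an increasing contraction with bounded range, and we put $\kappa=\sup\psi'<1$. Moreover, $\psi(\ell)=\ell+O(1)$ for $0\le\ell\le u_{\max}$, and
$$1-\psi'(\ell)\asymp e^{-\ell},\qquad\psi(\ell)=\ell+\log(b/a)+O(e^{-\ell})\qquad(0\le\ell\le35\Lambda).\tag{3.1}$$

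Output 1 of sensor 0 sets $z=0$, and hence $u=u_{\max}$. The other three outcomes move $u$ by the increasing maps
$$f_0(u)=\psi(u-\Lambda),\qquad f_-(u)=\psi(u-A),\qquad f_+(u)=\psi(u+B).$$
These correspond to output 0 of sensor 0, and to outputs 0 and 1 of sensor 1. We will use the following consequences of the formula for $\psi$.

- The maps $f_0$ and $f_-$ send $[u_{\min}-1,2\Lambda+K]$ into the interior of $E_0$.
- On $[\Lambda+K',u_{\max}+1]$, both are $u-\Lambda+O(1)$.
- On $[0,30\Lambda]$, we have $f_+(u)=u+2\Lambda+O(1)$.

**Lemma 3.1.** *For each $\lambda\in\Omega$, the solution in $\mathcal K$ is unique, and it depends continuously on $\lambda$. Under $g_*$, the law of $Z_t$ converges in total variation.*

*Proof.* There is an $n$ such that $n$ successive outputs 0 bring $u$ into $E_0$ from any start, whichever sensors are used. There $g_*$ uses sensor 0, and an output 1 gives $z=0$. All output probabilities are bounded below on $x\in[\gamma,a]$. Hence $\mathbb P(Z_{n+1}=0)\ge\epsilon>0$ uniformly in $Z_0$. This is Doeblin's condition, which gives convergence.

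For $\beta<1$, uniqueness follows from Lemma 2.6. For $\beta=1$, that lemma shows that two solutions $F,\tilde F\in\mathcal K$ have the same $h$. By (2.1), $(F-\tilde F)(Z_t)$ is then a submartingale under the policy $g_*$ of $\tilde F$. Starting it at a maximum point, and using $F(0)=\tilde F(0)$, we get
$$\max(F-\tilde F)\le(1-\epsilon)\max(F-\tilde F).$$
So $F\le\tilde F$, and equality follows by symmetry. Continuity follows from uniqueness and Lemma 2.5. ∎

Thus $D_\lambda(u)$ is jointly continuous. By Proposition 2.8 it has a unique zero $\theta(\lambda)$ in $\Theta$, and $\theta$ is continuous.

For a word $w=w_1\cdots w_n$ in the letters $\pm$, put $f_w=f_{w_n}\circ\dots\circ f_{w_1}$. Call $w$ **admissible** at $\lambda$ if $f_{w_1\cdots w_j}(W)\subset E_1$ for $1\le j<n$.

**Lemma 3.2.** *Suppose that $w$ is admissible, $u\in W$, and $f_w(u)=\theta$. Then $D$ cannot have a local minimum with value zero at $u$.*

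*Proof.* For a concave function $f$, let $j_f(x)=f'(x-)-f'(x+)\ge0$, and say that $f$ has a corner where $j_f>0$. Equation (2.1) gives $j_F=\beta\rho\,j_V\circ\tau$ on $(0,1)$. Therefore
$$j_{Q_i}(x)=\beta\rho\sum_y\alpha_{i,y}(x)\,r_{i,y}'(x)\,j_V\big(\tau(r_{i,y}(x))\big),\tag{3.2}$$
where the constant map $r_{0,1}$ contributes nothing. The other three coefficients are positive.

For sensor 0 we have $\alpha_{0,0}r_{0,0}'=p/\alpha_{0,0}\le1$. The map $f_0$ sends $[u_{\min}-1,2\Lambda+K]$ into the interior of $E_0$, where $V=Q_0$. So the supremum of $j_{Q_0}$ over this interval, which is finite, is at most $\beta\rho$ times itself. Hence $Q_0$ has no corners there, and in particular none on $W$ or $\Theta$.

By part 3 of Proposition 2.8, the function $V-Q_0=\min(0,\Delta)$ is not differentiable at $\theta$. So $V$ has a corner at $\theta$. By (3.2), a corner of $V$ at $f_\pm(v)$ gives a corner of $Q_1$ at $v$. If $v\in E_1$, this is again a corner of $V$. Working backwards along $w$, we find that $Q_1$ has a corner at $u$.

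Thus $\Delta'(x-)>\Delta'(x+)$ at this point, which excludes a local minimum of $\Delta$. A local minimum of $D$ with value zero would also be a local minimum of $\Delta=xD$. ∎

### 3.2 Orbits

We next show that any small change of parameters moves some corner across the whole of $W$. For $k\in\{10,15,20\}$, define the band $\Sigma_k=[k\Lambda,(k+4)\Lambda]$.

**Lemma 3.3.** *Fix $\lambda\in\Omega$ and $k\in\{10,15,20\}$.*

1. *Every $u_0\in[\Lambda,(k+4)\Lambda)$ has a backward orbit $u_n=f_{w_n}(u_{n+1})$, $n\ge0$, which enters the interior of $\Sigma_k$ by at most 21 applications of $f_-^{-1}$ and then stays there.*
2. *For every nonempty open interval $J\subset\Sigma_k$, some word maps $\Sigma_k$ into $J$, with all intermediate images in $[6\Lambda,28\Lambda]$.*

*Proof.* In the relevant range, $f_-^{-1}(u)=u+\Lambda+O(1)$ and $f_+^{-1}(u)=u-2\Lambda+O(1)$. Apply the first if $u\le(k+\frac52)\Lambda$, and the second otherwise. This proves part 1.

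For part 2, take a backward orbit of the midpoint of $J$, and read a long initial segment of it forwards. Each successive image of $\Sigma_k$ is an interval of length at most $4\Lambda$ which meets $\Sigma_k$. The last one contains the midpoint of $J$, and is as short as we wish because $\kappa<1$. ∎

Call $U\subset\Omega$ **small** if $A$ and $B$ each vary by at most $1-\kappa$ over $U$. If one word is applied to one starting point at two parameters in a small set, then the two orbits stay within distance 1. This follows by induction from $\kappa(2-\kappa)\le1$.

**Proposition 3.4.** *Let $U$ be small, and let $\lambda,\tilde\lambda\in U$ be distinct. There is a word $w$, admissible throughout $U$, such that $f_w-\theta$ has one strict sign on all of $W$ at $\lambda$, and the opposite strict sign on all of $W$ at $\tilde\lambda$.*

*Proof.* A tilde denotes quantities at $\tilde\lambda$. For each of the three values of $k$, take the backward orbit $(u_n)$ of $u_0=\theta$ given by Lemma 3.3 at $\lambda$. By contraction, the limits
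$$\tilde u_n=\lim_{m\to\infty}\tilde f_{w_n}\circ\dots\circ\tilde f_{w_{m-1}}(u_m)$$
exist. They satisfy $\tilde u_n=\tilde f_{w_n}(\tilde u_{n+1})$ and $|\tilde u_n-u_n|\le1$.

*Step 1: the three values of $\tilde u_0$ are not all equal.* Let $s_n$ be $-A+\log(b/a)$ or $B+\log(b/a)$, according as $w_n$ is $-$ or $+$. These two values are distinct, and $(\tilde A,\tilde B)\ne(A,B)$. So there is a pair $(d_1,d_2)\ne(0,0)$, independent of $n$ and $k$, with $\tilde s_n-s_n=d_1s_n+d_2$. By the mean value theorem,
$$\tilde u_n-u_n=\psi'(\xi_n)\big(\tilde u_{n+1}-u_{n+1}+d_1s_n+d_2\big),\qquad\xi_n=u_n+O(1).$$
Put $R_n=\prod_{j=0}^n\psi'(\xi_j)$ and $R_{-1}=1$. Iteration gives
$$\tilde u_0-\theta=d_1\mathcal X_k+d_2\mathcal Y_k,\qquad\mathcal X_k=\sum_{n\ge0}R_ns_n,\qquad\mathcal Y_k=\sum_{n\ge0}R_n.$$
It suffices to show that the three points $(\mathcal X_k,\mathcal Y_k)$ are not collinear.

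By (3.1), $1-\psi'(\xi_n)\asymp e^{-u_n}$. At most 21 of the $u_n$ lie outside $\Sigma_k$, and these exceed $\Lambda$. Comparison with geometric series therefore gives
$$C^{-1}e^{k\Lambda}\le\mathcal Y_k\le Ce^{(k+4)\Lambda}.\tag{3.3}$$

The weights $\pi_n=R_{n-1}-R_n\asymp R_{n-1}e^{-u_n}$ sum to 1. Those with $u_n\notin\Sigma_k$ have total $O(e^{-\Lambda})$. By (3.1) again, $s_n=u_n-u_{n+1}+O(e^{-u_n})$. Summation by parts gives
$$\mathcal X_k=\theta-\sum_{n\ge0}\pi_nu_n+O(1).$$
Thus $\theta-\mathcal X_k$ lies within $O(1)$ of $\Sigma_k$.

For large $\Lambda$, this and (3.3) yield
$$0<\frac{\mathcal X_{20}-\mathcal X_{15}}{\mathcal X_{15}-\mathcal X_{10}}<10<\frac{\mathcal Y_{20}-\mathcal Y_{15}}{\mathcal Y_{15}-\mathcal Y_{10}},$$
with nonzero denominators. So the points are not collinear.

*Step 2: construction of the word.* Choose $k$ with $\tilde u_0\ne\tilde\theta$. Suppose $\tilde u_0>\tilde\theta$; the other case is symmetric. Fix $n$ so large that $u_n$ is interior to $\Sigma_k$ and $\tilde f_{w_0}\circ\dots\circ\tilde f_{w_{n-1}}$ maps $[u_n-2,u_n+2]$ strictly above $\tilde\theta$. Working at $\lambda$, concatenate three words:

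- enough letters $+$ to map $W$ into $\Sigma_k$, namely 5, 8 or 10 of them;
- a word from Lemma 3.3 which maps $\Sigma_k$ into $(u_n-1,u_n)\cap\operatorname{int}\Sigma_k$;
- the word $w_{n-1}\cdots w_0$.

At $\lambda$, the final image of $W$ lies strictly below $\theta$, by monotonicity. At $\tilde\lambda$, the image after the first two words lies in $[u_n-2,u_n+2]$, so the final image lies strictly above $\tilde\theta$.

At $\lambda$, every intermediate image lies in $[3\Lambda-O(1),28\Lambda]$. At any other point of $U$, it lies within distance 1 of this interval, and hence in $E_1$. ∎

### 3.3 Infinitely Many Thresholds

**Definition 3.5.** Let $U\subset\Omega$ be a small open disc, and let $l\in W$ with $l<3\Lambda/2$. The pair $(U,l)$ is **critical** if $D_\lambda(l)>0$ for all $\lambda\in U$, and the open set
$$\Big\{\lambda\in U:\min_{[l,\,3\Lambda/2]}D_\lambda<0\Big\}$$
is nonempty but not dense in $U$.

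We will twice use the following observation.

$(*)$ If a continuous function $m$ takes both strict signs on a connected open set $O\subset\mathbb R^2$, then there is $\mu\in O$ such that $\{m<0\}$ is nonempty and not dense in every disc about $\mu$ contained in $O$.

Indeed, the closure of $\{m<0\}$ in $O$ is a nonempty proper subset of $O$, and we may take $\mu$ on its boundary in $O$. Applying $(*)$ to $\min_WD_\lambda$ on the interior of $\Omega$, and using Proposition 2.8, we obtain a critical pair with $l=\Lambda+K'$.

**Lemma 3.6.** *For every critical pair $(U,l)$, there are a critical pair $(U',l')$ and a point $v$ such that $\overline{U'}\subset U$, $l<v<l'$, and $D_\lambda(v)<0$ for all $\lambda\in U'$.*

*Proof.* Write $e=3\Lambda/2$ and $m(\mu)=\min_{[l,e]}D_\mu$. Recall that $D_\mu(e)>0$ throughout $\Omega$. The disc $U$ contains an open set on which $m<0$, and another on which $m\ge0$. So it contains a closed rectangle $P$ with $m<0$ on one side, called the bottom, and $m\ge0$ on the opposite side.

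For every sufficiently small $\eta>0$, there is a path $\Gamma_\eta$ in $P$ which joins the other two sides and on which
$$-2\eta<m<-\eta.$$
To see this, take a fine rectangular grid on $P$, with parallel diagonals added. Colour a vertex black if $|m+\frac32\eta|<\frac14\eta$ there, and white otherwise. The Hex theorem [4] says that either a white path joins bottom to top, or a black path joins the other two sides. Uniform continuity of $m$ excludes the first alternative, and shows that a black path has the required property.

Let $\eta\to0$ along a sequence for which the endpoints of $\Gamma_\eta$ converge. Their limits $\lambda,\tilde\lambda$ lie on opposite sides of $P$, so they are distinct. Take $w$ from Proposition 3.4. After exchanging names if necessary, $f_w<\theta$ on $W$ at $\lambda$, and $f_w>\theta$ on $W$ at $\tilde\lambda$.

For $\mu\in U$, let $\zeta(\mu)$ be the solution of $f_w(u)=\theta$ in $[l,e]$, if there is one. Otherwise put $\zeta(\mu)=e$ if $f_w<\theta$ on $[l,e]$, and $\zeta(\mu)=l$ if $f_w>\theta$ there. Since $f_w$ is strictly increasing, $\zeta$ is continuous. It equals $e$ near $\lambda$ and $l$ near $\tilde\lambda$.

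If $m(\mu)=0$, then
$$D_\mu(\zeta(\mu))>0.\tag{3.4}$$
This is immediate if $\zeta(\mu)$ is an endpoint, and follows from Lemma 3.2 otherwise. By compactness of $P$, (3.4) also holds on $\Gamma_\eta$ for small $\eta$. Fix such an $\eta$ in our sequence, so small that $\zeta=e$ at the start of $\Gamma_\eta$ and $\zeta=l$ at its end.

Let $m_L(\mu)$ and $m_R(\mu)$ be the minima of $D_\mu$ over $[l,\zeta(\mu)]$ and $[\zeta(\mu),e]$. These are continuous, and $m=\min(m_L,m_R)$. At the start of $\Gamma_\eta$ we have $m_R>0$, and at its end $m_R=m<-\eta$. Follow the path until $m_R$ first equals $-\eta$. On this arc $m_R\ge-\eta>m$, so $m_L=m<0$.

The arc therefore lies in one component $O$ of the open set
$$\{\mu\in U:\ m_L(\mu)<0,\ D_\mu(\zeta(\mu))>0\},$$
and $m_R$ takes both strict signs on $O$. Choose $\mu\in O$ by applying $(*)$ to $m_R$. Put $l'=\zeta(\mu)$. Since $m_R(\mu)\le0$, we have $l'<e$. Since $m_L(\mu)<0$, there is $v\in(l,l')$ with $D_\mu(v)<0$.

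For $\mu'$ in a sufficiently small disc $U'$ about $\mu$, we have $D_{\mu'}(v)<0$, and $D_{\mu'}>0$ on the closed interval between $l'$ and $\zeta(\mu')$. Hence $\min_{[l',e]}D_{\mu'}<0$ exactly when $m_R(\mu')<0$. So $(U',l')$ is critical. ∎

Iterate the lemma. Each disc contains the closure of the next, so the discs have a common point $\lambda_\infty$. At this parameter there are points
$$l_0<v_0<l_1<v_1<\cdots\quad\text{in }W,\qquad D(l_n)>0>D(v_n).\tag{3.5}$$

Sign changes alone do not prove suboptimality, since a policy may be wrong at information states which it never visits. The next lemma deals with this.

**Lemma 3.7.** *For every $N$, there are an integer $n$, a number $\epsilon>0$, and a neighbourhood in $[0,1]^6$ of the model at $\lambda_\infty$, with the following property. For every model in the neighbourhood, every solution in $\mathcal K$, every policy with at most $N$ thresholds, and every initial information state,*
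$$\sum_{t<n}\mathbb EL_t\ge\epsilon.$$

*Proof.* First consider the model at $\lambda_\infty$. By (3.5), there are $2N+2$ disjoint, nondegenerate closed intervals in $W$ on which $D$ has alternating strict signs. Group them into $N+1$ consecutive pairs. Since $u$ is a strictly monotone function of $z$, a policy $g$ with at most $N$ thresholds is constant on the convex hull of some pair. So $g$ uses the worse sensor throughout one of the intervals, say $J$.

There is a word which maps $\Sigma_{10}$ into the interior of $J$, with all intermediate images in the interior of $E_1$. To find it, pull back the midpoint of $J$ into the interior of $\Sigma_{10}$ by part 1 of Lemma 3.3. By (3.1), the first preimage is at least
$$\Lambda+K'-\nu+\Lambda-o(1)=2\Lambda+K+1-o(1),$$
so all these preimages are interior to $E_1$. Now apply part 2 of that lemma to a short interval about the last preimage.

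From any initial information state, consider the following sequence of outputs:

1. output 0, until $u\in E_0$;
2. output 1, once;
3. output 0, until $u\in\Sigma_{10}$;
4. the outputs spelled by the word just found.

If $g$ uses sensor 1 at stage 2, or sensor 0 during stage 4, then it has chosen the worse sensor on $E_0$ or $E_1$, and we stop. Otherwise stage 2 sends $u$ above $14\Lambda$. Stage 3 then reaches $\Sigma_{10}$, because each step lowers $u$ by between $\Lambda/2$ and $3\Lambda/2$ under either sensor. Stage 4 ends in $J$, where $g$ chooses the worse sensor.

In every case, the sequence has bounded length and probability bounded below. It produces a loss at least equal to the minimum of $|\Delta|$ over $E_0$, $E_1$ and the $2N+2$ intervals, which is positive. This proves the bound at $\lambda_\infty$.

The argument uses only finitely many strict inequalities on compact sets. They concern the update maps, the output probabilities and $\Delta$. The first two vary continuously with the model. By Lemma 2.5 and the uniqueness in Lemma 3.1, every solution in $\mathcal K$ for a nearby model has $\Delta$ uniformly close to the present one. The inequalities, and hence the bound, persist on a neighbourhood. ∎

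We can now state the main result.

**Theorem 3.8.** *Let $a\in(0,1)$ and $\beta\in(0,1]$. For every sufficiently small $p>0$, and every $b<1$ sufficiently close to 1 (depending on $p$), there are $q\in(0,p^2]$ and $\delta\in(0,p)$ such that the model with sensors (2.2) has the following properties.*

1. *There is a policy which is optimal from every initial information state, and under which $\mathbb EH(Z_t)$ converges.*
2. *Every policy $g$ with finitely many thresholds has $\mathcal H_\beta(g,z)>\mathcal H^*_\beta(z)$ for every $z$.*
3. *For each $N$, there are $\epsilon_N>0$ and a neighbourhood of this model in $[0,1]^6$, throughout which*
$$\mathcal H_\beta(g,z)\ge\mathcal H^*_\beta(z)+\epsilon_N$$
*for every $z$ and every policy $g$ with at most $N$ thresholds. In particular, this holds for some models whose probabilities are all positive and rational.*

*Proof.* Take the model at $\lambda_\infty$. Part 1 follows from Lemmas 2.6 and 3.1. By the Markov property, the bound of Lemma 3.7 applies to each successive block of $n$ steps. Lemma 2.6 then gives part 3, with $\epsilon_N=\beta^n\epsilon/n$. Part 2 follows from part 3. ∎

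Taking $\beta=1$ disproves the conjecture of Moran and Suvorova.

### 3.4 Lookahead and Greedy Policies

Put $F_1=H$ and $F_{n+1}=H+\beta(\min_iQ_iF_n)\circ\tau$. The **$n$-step lookahead** policy minimises $Q_iF_n(\tau(z))$ over $i$, with ties resolved in favour of a fixed sensor. The case $n=1$ is the **greedy** policy.

**Corollary 3.9.** *In the model of Theorem 3.8, no policy which is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with arbitrary real constants, is optimal from any initial information state. In particular, no lookahead policy is optimal.*

*Proof.* By Wilkie's theorem [14], every definable subset of $\mathbb R$ is a finite union of points and intervals. A definable policy therefore has finitely many thresholds. Each $F_n$ is definable, by induction. ∎

The discount factor in Theorem 3.8 can be arbitrarily small. Nevertheless, the extra thresholds disappear when only the next step is counted.

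**Proposition 3.10.** *In every model with $a,b\in(0,1)$, the greedy policy has at most one threshold, and the two sets on which it is constant are intervals.*

*Proof.* We have $Q_iH=H-\iota_i$, where
$$\iota_i(x)=H(\alpha_{i,0}(x))-xH(M^{(i)}_{00})-(1-x)H(M^{(i)}_{10})$$
is the mutual information between state and output. If $\alpha_{i,0}$ is constant, then $\iota_i=0$. Otherwise $\iota_i>0$ on $(0,1)$. So the greedy policy is constant unless both functions $\alpha_{i,0}$ are nonconstant. In that case,
$$-\frac1{\iota_i''(x)}=\frac{\alpha_{i,0}(x)(1-\alpha_{i,0}(x))}{(\alpha_{i,0}')^2}$$
is a quadratic with leading coefficient $-1$. Hence $1/\iota_0''-1/\iota_1''$ is affine, and $(\iota_0-\iota_1)''$ either vanishes identically or has at most one zero in $(0,1)$.

Now $\iota_0-\iota_1$ vanishes at 0 and 1. By Rolle's theorem, it either vanishes identically or has at most one zero in $(0,1)$, counted with multiplicity. Since $\tau$ is affine with values in $(0,1)$, the result follows. ∎

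Finally, policies with finitely many thresholds approach the optimum even when they cannot attain it.

**Proposition 3.11.** *Fix a model with $a,b\in(0,1)$ and $a+b\ge1$. There is a constant $C$, depending on the model and on $\beta$, such that for each $N\ge1$, some policy with at most $N$ thresholds has cost at most $\mathcal H_\beta^*(z)+CN^{-2}$ for every $z$.*

*Proof.* Take a solution from Lemma 2.5. The concave functions $Q_0,Q_1$ have bounded one-sided derivatives on $[\gamma,a]\subset(0,1)$. Divide $[\gamma,a]$ into $O(n)$ intervals of length at most $1/n$, inside each of which the derivatives of $Q_0$ and $Q_1$ vary by at most $1/n$. The piecewise linear interpolant of $\Delta$ is then within $2n^{-2}$ of $\Delta$. The policy which follows its sign has $O(n)$ thresholds, and loses at most $2n^{-2}$ at each step. Apply Lemma 2.6, enlarging $C$ to cover small $N$. ∎

## 4 Conclusion and Future Work

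For two states and two binary sensors, the greedy policy needs at most one threshold, while the policy which minimises long-run or discounted entropy can need infinitely many. Any theorem which bounds the number of thresholds must therefore restrict the probabilities in the model, and not only its size.

Our construction concerns exact optimality. The parameters are obtained as a limit, and the lower bounds on the loss are very small. It does not answer the following questions.

- Does Zhao's conjecture hold throughout his special case $\delta=0$? Our proof needs both outputs of sensor 1 to leave the state uncertain.
- Can infinitely many thresholds be necessary when every observation probability is positive? We obtain arbitrarily many, but Lemma 3.2 uses the perfect observation of sensor 0.
- Do the models which need infinitely many thresholds have Lebesgue measure zero?
- How large can the ratio be between the entropy of the best threshold policy and the optimal entropy?
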